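# Depth-Independent Convergence Rates for Neural Networks via Fast-Forwarding Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent drives the minimum squared gradient norm of an $L$-layer network to zero at rate $O(1/T^{1/L})$ (Mu & Klabjan, 2026), which leaves open whether training must slow down with depth. We show that on a fixed network it need not. For every network built from standard analytic components, every dataset, almost every initialization and every $\delta>0$, the gradient flow up to time $S$ can be computed with $O(S^\delta)$ gradient evaluations and arithmetic operations. The weights and the sharpness may both diverge. This gives a gradient-based method with last-iterate rate $O(1/T^\alpha)$ for any prescribed $\alpha$, at any depth, with a constant that depends on the instance. The method moves along polynomial arcs of growing degree, and we prove that no fixed degree suffices. On an explicit network with six training samples, any method that keeps the loss under control along arcs of degree $k$ has rate no better than $T^{-C_k/L}$. The case $k=1$ includes gradient descent.

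## 1 Introduction

Along gradient flow, the minimum squared gradient norm of a nonnegative loss up to time $S$ is $O(1/S)$, whatever the architecture. Any price for depth is therefore paid in discretization. The weights of a neural network can diverge, the sharpness can grow like a high power of their norm, and a stable learning rate must then shrink quickly.

Mu & Klabjan (2026) quantified this effect. They bound the local smoothness of an $L$-layer network by a polynomial of degree $2L-2$ in the parameter norm and obtain the rate $O(1/T^{1/L})$, with no condition on the width, data or initialization. They ask whether the dependence on $L$ is intrinsic, and whether other optimizers can avoid it.

A second line of work describes the flow through tame geometry. It recently established that gradient trajectories of definable functions do not oscillate, even when they escape to infinity (arXiv:2612.33902). This statement is qualitative and involves no algorithm.

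In this work, we combine polynomial smoothness with non-oscillation to show that the flow can be *fast-forwarded*. We first prove that, from almost every initialization, the Hessian at time $t$ is bounded below by $-t^{-1+o(1)}$. We then prove that the trajectory extends holomorphically to a disc of radius $t^{1-o(1)}$ around $t$, however sharp the landscape has become. One polynomial can therefore describe a very long stretch of training, and the next polynomial is obtained by extrapolating and solving one linear system.

Our contributions are as follows.

- We compute the gradient flow on $[0,S]$ at cost $O(S^\delta)$ for any $\delta>0$ (Theorem 4.6). This yields convergence to second-order stationarity at any prescribed polynomial rate (Corollary 4.7). The results cover feedforward, convolutional, residual and recurrent networks and transformers. They assume no boundedness, nondegeneracy or overparametrization.
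- We show that depth does slow down methods that move along straight lines, or along arcs of any fixed degree, without letting the loss double (Theorem 5.3). This holds for every choice of directions and step sizes, on a network and dataset that do not depend on $T$.

## 2 Related Work

**Convergence to stationary points.** For bounded iterates, the Łojasiewicz inequality gives rates whose exponent is determined by the instance (Attouch & Bolte, 2009). Boundedness can fail for standard networks (Kranz et al., 2025; Lau, 2026). Wang (2026) observed that network losses are polynomially smooth and proved asymptotic convergence under overparametrization and dissipativity conditions. Oracle lower bounds such as those of Carmon et al. (2020) choose the function after the accuracy, so they do not limit the rate on a fixed network.

**Comparison with Mu & Klabjan (2026).** Their theorem concerns gradient descent itself, holds from every initialization, and controls the dependence of the constant on the problem. Ours concerns a different algorithm, excludes a null set of initializations, requires analytic components, and has a constant that we do not bound. In exchange, the exponent $1/L$ is replaced by an arbitrary one. Section 5 shows that gradient descent cannot achieve this even with the same concessions.

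**Geometry of gradient flow.** Do et al. (2026) proved the gradient conjecture at infinity for definable potentials. Non-oscillation was proved for analytic functions in arXiv:2612.21513 and for definable functions in arXiv:2612.33902. We use the latter as a black box. Elkabetz & Cohen (2021) showed that the smallest Hessian eigenvalue along the flow governs how well gradient descent tracks it, and studied this eigenvalue for homogeneous networks. Our Lemma 4.3 bounds it for general networks. That lemma is a quantitative form of saddle avoidance (Lee et al., 2016) that remains valid at infinity, and its proof starts from the classical invariant cone argument.

**High-order integration and curved valleys.** Our integrator uses classical components. Gauss collocation and the coercivity identity in Lemma B.1 appear in Hairer & Wanner (1996, Section IV.14). Schötzau & Schwab (2000) combine geometric meshes with growing degree for parabolic equations. High-order integrators have also been used for convex optimization (Zhang et al., 2018) and sampling (Lee et al., 2018). What is new here is that training trajectories have the regularity such methods need. Counting the segments of a descent path in a curved valley is an idea of Jarre (2013), who applied it to Nesterov's Chebyshev–Rosenbrock function.

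## 3 Setup

We collect all weights in a vector $W\in\mathbb R^p$ and write $\|\cdot\|$ for the Euclidean and operator norms. *Definable* means definable in the o-minimal structure generated by the Pfaffian functions (Wilkie, 1999), which contains $\exp$ and $\operatorname{erf}$. We use cell decomposition and definable choice as in van den Dries (1998).

A *gate* is a definable function $\sigma$ on an open interval $I$ for which there are $c,C>0$ with the following property. For each $s\in I$, the germ of $\sigma$ at $s$ extends holomorphically to the disc $|z-s|<c(1+|s|)$, where it is bounded by $(2+|s|)^C$.

**Assumption 3.1.** The loss $\mathcal L:\mathbb R^p\to[0,\infty)$ is the last of finitely many functions $g_1,\dots,g_M$ on $\mathbb R^p$, called nodes. Each node is a constant, a coordinate, the sum or product of two earlier nodes, or a gate applied to an earlier node with values in its domain.

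This holds for the empirical risk of a network $\sigma_L(w_L\cdots\sigma_1(w_1x))$ on any finite dataset, with linear, tanh, sigmoid, softplus, GELU or SiLU activations and squared or cross-entropy loss. It also allows biases, shared weights, skip connections, softmax attention and layer normalization (Appendix B.8). It excludes ReLU and the Huber loss.

The gradient flow from $W_0$ is
$$\dot\gamma(t)=-\nabla\mathcal L(\gamma(t)),\qquad \gamma(0)=W_0 .$$
Since $\int_0^t\|\dot\gamma\|^2\le\mathcal L(W_0)$, it exists for all $t\geq 0$ and satisfies $\|\gamma(t)-W_0\|\le\sqrt{t\mathcal L(W_0)}$. We rely on the following result from a recent preprint.

**Theorem 3.2 (arXiv:2612.33902).** *Let $F\in C^1(\mathbb R^n)$ and $X\subseteq\mathbb R^n$ be definable in an o-minimal structure. If $\theta$ is a $C^1$ curve on an interval with $\theta'=\nabla F\circ\theta$, then $\theta^{-1}(X)$ is a finite union of points and intervals.*

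**The algorithm.** The inputs are $W_0$, a horizon $S$ and a number of windows $K\geq2$. Set
$$m=K\lceil\log K\rceil,\qquad \zeta=100^{-m},\qquad t_j=(1+S)^{j/K}-1,\qquad h_j=t_{j+1}-t_j .$$
Window $j$ is $[t_j,t_{j+1}]$, for $0\le j<K$. Let $c_1,\dots,c_m$ be the Gauss–Legendre nodes of $[0,1]$. Let $B(W)$ be the finite-difference Hessian, whose columns are $(\nabla\mathcal L(W+\zeta e_l)-\nabla\mathcal L(W))/\zeta$.

Given a polynomial curve $V$ of degree at most $m$, its *correction on window $j$* is the polynomial curve $V^+$ of degree at most $m$ such that $V^+(t_j)=V(t_j)$ and
$$\dot V^+(\tau)+\nabla\mathcal L(V(\tau))+B(V(\tau))\big(V^+(\tau)-V(\tau)\big)=0\quad\text{at }\tau=t_j+c_ih_j,\ \ i=1,\dots,m. \tag{1}$$
This is a linear system of size $mp$, and forming it takes $m(p+1)$ gradient evaluations.

1. Correct the constant curve $W_0$ on window $0$, $m$ times in succession, to obtain $V_0$.
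2. For $j=1,\dots,K-1$, correct the polynomial $V_{j-1}$ once on window $j$ to obtain $V_j$.
3. Output the continuous path $\hat\gamma$ that equals $V_j$ on window $j$.

Given the Gauss–Legendre nodes, the total cost is at most $2(p+1)m^2$ gradient evaluations and $O(p^3m^4)$ operations in exact real arithmetic. It does not depend on $S$.

## 4 Analyses

Assumption 3.1 is in force throughout this section. We aim to show that $S$ can be any power of $K$. We begin with a crude form of the polynomial smoothness of Wang (2026) and Mu & Klabjan (2026). Its degree $N$ grows with the depth, but $N$ will not enter the exponent of our rate.

**Lemma 4.1.** *There is $N$ such that every node and its derivatives of order at most three are bounded in norm by $(2+\|W\|)^N$.*

Let $\mathcal H$ be the set of germs at $t=+\infty$ of the functions $\varphi(t,\gamma(t))$ with $\varphi$ definable. It contains every weight, preactivation and Hessian eigenvalue along the flow. Non-oscillation forces these quantities to vary on the time scale $t$.

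**Lemma 4.2.** *$\mathcal H$ is a field closed under differentiation. Each $g\in\mathcal H$ has eventually constant sign and a limit in $[-\infty,\infty]$, and if $g\ne0$ then $\log|g|/\log t$ also has such a limit. If $g$ is polynomially bounded, then for all $j\ge1$ and $a\ge0$,*
$$|g^{(j)}(t)|=O\big((|g(t)|+t^{-a})\,t^{-j}\big).$$

Strong negative curvature would make nearby trajectories separate on a much shorter time scale. Lemma 4.2 leaves too little room for this to happen on a set of positive measure.

**Lemma 4.3.** *For Lebesgue almost every $W_0$ and every $\delta>0$,*
$$\nabla^2\mathcal L(\gamma(t))\succeq-t^{\delta-1}I\quad\text{for all sufficiently large }t .$$

We call such $W_0$ *regular*. The bound still allows errors to grow faster than any power of $t$, so derivative bounds of a fixed order are not enough to track the flow. The next lemma upgrades them to analyticity. The difficulty is that a deep network can have complex singularities extremely close to $\gamma(t)$. We show that the complexified trajectory avoids them.

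**Lemma 4.4.** *Let $W_0$ be regular and $\delta\in(0,1)$. There is $C$ such that, for every $t\ge0$, with $\rho(t)=(1+t)^{1-\delta}/C$:*

1. *$\gamma$ extends holomorphically to the disc $|\tau-t|<\rho(t)$, where $\|\gamma\|\le C(1+t)$;*
2. *$\nabla^2\mathcal L(\gamma(t))\succeq-I/\rho(t)$.*

We next bound the effect of one correction. Write $\|\cdot\|_j$ for the supremum norm on window $j$, and $\Gamma_j$ for the Taylor polynomial of $\gamma$ at $t_j$ of degree $m$. Let $\Theta_j$ be $ph_j$ times the supremum of $\max(\|\nabla^2\mathcal L\|,\|\nabla^3\mathcal L\|)$ over all points within distance one of $\gamma([t_j,t_{j+1}])$.

**Lemma 4.5.** *Suppose that $h_j\nabla^2\mathcal L(\gamma)\succeq-I/2$ on window $j$, and that $\|\gamma-\Gamma_j\|_j\le\varepsilon$ and $h_j\|\dot\gamma-\dot\Gamma_j\|_j\le\varepsilon$. Let $E=\|V-\gamma\|_j$ and $d=V(t_j)-\gamma(t_j)$. If $(1+\Theta_j)(E+\zeta)\le1/2$, then the correction $V^+$ exists, is unique, and satisfies*
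$$\|V^+-\gamma\|_j\le4m\Theta_j(E+\zeta)E+5m(1+\Theta_j)(\|d\|+\varepsilon). \tag{2}$$

The sharpness thus amplifies the error by at most a fixed power of $K$ per window, or $K^{O(K)}$ in total. Lemma 4.4 lets us take $\varepsilon=K^{-m/2}$, which outweighs this amplification because $m/K\to\infty$. This gives our main result.

**Theorem 4.6.** *Suppose Assumption 3.1 holds. For almost every $W_0$ and every $q\ge1$ there is $K_0$ with the following property. For all $K\ge K_0$, the algorithm with horizon $S=K^q$ is well defined and*
$$\sup_{0\le t\le K^q}\|\hat\gamma(t)-\gamma(t)\|\le e^{-K}.$$
*It uses $O(pK^2\log^2K)$ gradient evaluations and $O(p^3K^4\log^4K)$ arithmetic operations.*

**Corollary 4.7.** *Fix any $\alpha\ge1$. Run the algorithm with $K=\lfloor T^{1/5}\rfloor$ and $S=K^{10\alpha}$, and let $\hat W_T=\hat\gamma(S)$. For almost every $W_0$ and all large $T$, it uses at most $T$ gradient evaluations and arithmetic operations, $\mathcal L(\hat W_T)\le\mathcal L(W_0)$, and*
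$$\|\nabla\mathcal L(\hat W_T)\|^2=O\Big(\frac1{T^\alpha}\Big),\qquad \nabla^2\mathcal L(\hat W_T)\succeq-O\Big(\frac1{T^\alpha}\Big)I .$$

The threshold $K_0$ and the constants in the corollary depend on the network, the data, $W_0$ and the chosen exponent. The algorithm needs no knowledge of the depth or of any smoothness constant. Its output approximates the weights that gradient flow itself reaches at time $S$, so the speedup does not change what is learned.

## 5 Lower Bound

We now show that the degree of the arcs cannot be bounded independently of the depth. A *path of degree $k$ with $T$ steps* is a continuous concatenation of $T$ polynomial arcs $[0,1]\to\mathbb R^p$ of degree at most $k$, starting at $W_0$. It is *stable* if $\mathcal L\le2\mathcal L(W_0)$ along it.

Joining the iterates of any optimizer by segments gives a path of degree one. For the learning rate of Mu & Klabjan (2026) this path is stable, since the descent estimate in their Lemmas 4.6 and 4.7 also applies to any fraction of a step. By Theorem 4.6, our path $\hat\gamma$ is stable for large $K$ whenever $\mathcal L(W_0)>0$.

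Fix $L\ge3$, let $\kappa=1/L$, and let $\sigma$ be the sigmoid. Consider a sigmoid layer of width two followed by $L-1$ linear layers of width one:
$$w_1=\begin{pmatrix}u&u'\\ v&v'\end{pmatrix},\qquad w_2=(-b_1,\ b_2),\qquad w_3,\dots,w_L\in\mathbb R .$$
All weights are trained. With $B_i=b_iw_3\cdots w_L$, the prediction at the input $(x,x')$ is
$$B_2\,\sigma(vx+v'x')-B_1\,\sigma(ux+u'x').$$
We use the following six samples.

| Sample | Input | Label |
|---|---|---|
| $j=0,1,2,3$ | $(-1,\ j)$ | $2^{j+1}-1$ |
| $4$ | $(-\kappa,\ 0)$ | $0$ |
| $5$ | $(-1-\kappa/4,\ 0)$ | $0$ |

The loss is $\mathcal L=\frac16\sum_j(F_j-y_j)^2$, where $F_j$ is the prediction on sample $j$ and $y_j$ is its label. Sample 5 pushes $v$ to infinity. Samples 0 to 3 then force $B_1$ and $B_2$ to grow like $e^v$. Sample 4 requires two large terms to cancel, which confines the weights to a thin curved valley.

Depth enters through the next lemma. The growth of $B_1,B_2$ is shared among $L-1$ layers, so the gradient decays slowly along the valley.

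**Lemma 5.1.** *There are $c>0$ and a nonempty open set $\mathcal U$ such that, on every stable path starting in $\mathcal U$,*
$$v\ge1,\quad \tfrac12\le u-v\le2,\quad B_2\ge e^v,\quad |F_4|\le1,\quad \|\nabla\mathcal L\|\ge c\,e^{-2v/L}.$$

A polynomial arc can follow this valley for only a short distance.

**Lemma 5.2.** *For every $k$ there is $\chi\ge1$, depending only on $k$, such that the following holds for $L\ge8\chi$. If a subarc of a stable path of degree $k$ from $\mathcal U$ lies in $\{v_*-1\le v\le v_*\}$, then the values of $v$ at its endpoints differ by at most $Ce^{-v_*/(2\chi)}$. Here $C$ depends only on $k$ and $L$.*

**Theorem 5.3.** *For every $k\ge1$ there is $C_k$ such that the following holds for the network above at every depth $L\ge C_k$. For each $W_0\in\mathcal U$ there is $c>0$ such that, for all $T\geq1$, every point $W$ on every stable path of degree $k$ with $T$ steps satisfies*
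$$\|\nabla\mathcal L(W)\|^2\ge\frac{c}{T^{C_k/L}} .$$

On this network, the gradient descent of Mu & Klabjan (2026) therefore has rate $T^{-\Theta(1/L)}$. Momentum, Adam and Newton's method obey the same lower bound on any run whose segments are stable. From almost every one of the same initializations, Corollary 4.7 gives the rate $O(1/T^\alpha)$.

## 6 Conclusion

On a fixed network with standard analytic components, depth places no limit on the polynomial rate attainable from gradient evaluations. It does limit stable methods of fixed degree, including gradient descent, because it creates long, thin, curved valleys. Gradient flow moves through these valleys so regularly that polynomial extrapolation can cover time $S$ at a cost below any prescribed power of $S$.

## 7 AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked, and no experiments were run.

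## Appendix A: Additional Discussion

Theorem 4.6 is asymptotic. Theorem 3.2 gives no bound on when the flow becomes regular, and we obtain no bound on $K_0$. The algorithm also uses dense linear algebra and high precision, so we do not propose it as a practical optimizer. Theorem 5.3 does not restrict methods that jump across regions of high loss, and its constant $C_k$ is not explicit.

Two questions seem natural. Can the cost be made polylogarithmic in $S$? This would require trajectories to extend to regions close to a fixed complex sector. Can the bound in Lemma 4.3 be improved to $-C/t$? That would make the sensitivity of training to its initialization at most polynomial in time.

## Appendix B: Proofs

### B.1 Helper Lemmas

**Lemma B.1.** *Let $A_1,\dots,A_m$ be real $p\times p$ matrices with $\langle A_ix,x\rangle\ge-\|x\|^2$ for all $x$, and let $r_1,\dots,r_m\in\mathbb R^p$. There is a unique polynomial curve $D$ of degree at most $m$ with $D(0)=0$ and $D'(c_i)+A_iD(c_i)=r_i$ for all $i$. It satisfies $\max_{[0,1]}\|D\|\le4m\max_i\|r_i\|$.*

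*Proof.* Write a solution as $D(s)=sQ(s)$. Integration by parts gives
$$\int_0^1(1-s)\langle Q,D'\rangle\,ds=\int_0^1\Big(1-s-\frac{1-2s}2\Big)\|Q\|^2ds=\frac12\|Q\|_{L^2}^2 .$$
Gauss quadrature has positive weights $\omega_i$ summing to one and is exact up to degree $2m-1$. Hence
$$\frac12\|Q\|_{L^2}^2=\sum_i\omega_i(1-c_i)\big\langle Q(c_i),\,r_i-c_iA_iQ(c_i)\big\rangle\le\|Q\|_{L^2}\max_i\|r_i\|+\frac14\|Q\|_{L^2}^2 .$$
So $\|Q\|_{L^2}\le4\max_i\|r_i\|$. The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ is bounded by $\sqrt{2l+1}$, and $\sum_{l<m}(2l+1)=m^2$. Thus $\max\|Q\|\le m\|Q\|_{L^2}$, which proves the bound. The bound shows that the square linear system is injective, hence invertible. ∎

**Lemma B.2.** *For every $k$ there are $c>0$ and $\chi\ge1$ with the following property. Let $\omega\in[0,1]$ and let $P,Q,b_1,b_2$ be real polynomials of degree at most $k$. Suppose $Q(0)=0$, $|P|,|Q|\le1$ on $[0,1]$, and $\max_{[0,1]}\|(b_1,b_2)\|=1$. Then*
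$$\max_{[0,1]}\big|b_2(\omega+e^P)-b_1(\omega+e^Q)\big|\ge c\,|\omega P(0)Q(1)|^\chi .$$

*Proof.* The admissible parameters form a compact semialgebraic set. The functions
$$f=\int_0^1\big(b_2(\omega+e^P)-b_1(\omega+e^Q)\big)^2ds,\qquad g=\omega P(0)Q(1)$$
are analytic in the parameters. The Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) states that if $f=0$ implies $g=0$ on this set, then $f\ge c^2|g|^{2\chi}$ there for some $c,\chi>0$. Since $|g|\le1$, we may take $\chi\ge1$.

It remains to check the implication. Suppose $f=0$ and $g\ne0$. Then $Q$ is nonconstant and, identically on $\mathbb R$,
$$\omega(b_2-b_1)+b_2e^P-b_1e^Q=0 .$$
Exponentials of real polynomials with pairwise nonconstant differences are linearly independent over the polynomials, by comparison of growth at $+\infty$. If $P-Q$ is nonconstant, this gives $b_1=0$, and then $b_2=0$. Otherwise $P-Q=P(0)\ne0$, and it gives both $b_2=b_1$ and $b_2e^{P(0)}=b_1$. In either case $b_1=b_2=0$, a contradiction. ∎

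### B.2 Proofs of Lemmas 4.1 and 4.2

By Cauchy's estimate, a gate satisfies $|\sigma^{(j)}(s)|\le j!\,c^{-j}(2+|s|)^C$. Lemma 4.1 follows by induction on the nodes, using the product and chain rules. The same induction shows that every node is definable and real analytic.

For Lemma 4.2, observe that $(t,\gamma(t))$ is a gradient trajectory of the definable function $t-\mathcal L(W)$. By Theorem 3.2, it eventually stays inside or outside any given definable set. So every element of $\mathcal H$ is eventually positive, negative or zero, and $\mathcal H$ is a field. The rest is the standard calculus of Hardy fields.

Given a definable $\varphi$, partition $\mathbb R^{1+p}$ into finitely many definable $C^1$ cells on each of which $\varphi$ is $C^1$. The curve eventually stays in one cell, so its velocity $(1,-\nabla\mathcal L)$ is tangent to that cell. Let $\psi$ be the derivative of the restriction of $\varphi$ along this vector at points where it is tangent, and zero elsewhere. Then $\psi$ is definable and $\frac d{dt}\varphi(t,\gamma(t))=\psi(t,\gamma(t))$ for large $t$. Thus $\mathcal H$ is closed under differentiation, and its elements are eventually monotone and have limits.

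For $g\ne0$, let $b$ be the limit of $tg'/g$. Integrating gives $\log|g|/\log t\to b$. If $g$ is polynomially bounded then $b<\infty$, and there are two cases.

- If $b$ is finite, then $|g'|=O(|g|/t)$.
- If $b=-\infty$, then $g$ decays faster than every power. The function $|g'|$ is eventually monotone and integrable, hence nonincreasing. So $|g'(t)|\le|g(t)-g(t-1)|$ also decays faster than every power.

This proves the bound for $j=1$. The general case follows by induction, applying the case $j=1$ to $g^{(j-1)}$ with $a+j-1$ in place of $a$. ∎

By definable choice, fix definable maps $W\mapsto U(W)$ and $W\mapsto\Lambda(W)=\operatorname{diag}(\lambda_1\le\dots\le\lambda_p)$ with $U$ orthogonal and $\nabla^2\mathcal L\,U=U\Lambda$. Write $U(t)$ and $\lambda_i(t)$ for their values along the flow. Lemmas 4.1 and 4.2 give, for every $j\geq0$,
$$\|\gamma^{(j)}\|=O(t^{1/2-j}),\qquad\|U^{(j)}\|=O(t^{-j}),\qquad|\lambda_i^{(j)}|=O\big((|\lambda_i|+t^{-1})t^{-j}\big). \tag{3}$$

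### B.3 Proof of Lemma 4.3

Suppose the conclusion fails for $W_0$ and some $\delta$. By Lemma 4.2, $\lambda_1(t)<-t^{\delta-1}$ for all large $t$. Choose a rational $\beta\in(0,\min(\delta,1))$ such that $\beta-1$ differs from the limit of $\log|\lambda_i|/\log t$ for every nonzero germ $\lambda_i$. Put $\nu(t)=t^{\beta-1}$. Each ratio $\lambda_i/\nu$ then tends to $0$ or $\pm\infty$, and $\lambda_1/\nu\to-\infty$.

Let $k$ be the least integer with $k\beta/2>N+2$. By (3), there are integers $r\ge1$ and $t_0\ge8^{1/\beta}$ such that, on $[t_0,\infty)$, $U(t)$ is $C^1$ and
$$\lambda_i\le-3\nu\ \ (i\le r),\quad\lambda_i\ge-\nu\ \ (i>r),\quad\|\dot U\|\le\frac\nu8,\quad\|\gamma\|\le t-2,\quad\|\gamma^{(k)}\|\le t^{1-k}. \tag{4}$$
There are countably many triples $(\beta,r,t_0)$. It therefore suffices to fix one and show that the set $X$ of initializations satisfying (4) is null.

Fix a trajectory $\gamma$ from $X$ and let $\tilde\gamma$ be another. Put $\xi=\tilde\gamma-\gamma$ and $y=U^T\xi=(y_1,y_2)\in\mathbb R^r\times\mathbb R^{p-r}$, with $U$ evaluated along $\gamma$. We claim that $\|y_1(t_0)\|>\|y_2(t_0)\|$ is impossible when $\|\xi(t_0)\|$ is small enough. Suppose that it holds.

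As long as $\|\xi\|\le t^{-N-1}$, Lemma 4.1 bounds the linearization error of the flow by $t^N\|\xi\|^2\le\nu\|\xi\|/8$. Hence $\|\dot y+\Lambda y\|\le\nu\|y\|/4$. If also $\|y_1\|\ge\|y_2\|$, then $\|y\|\le2\|y_1\|$ and
$$\frac12\frac d{dt}\|y_1\|^2\ge\frac52\nu\|y_1\|^2,\qquad\frac12\frac d{dt}\|y_2\|^2\le\frac32\nu\|y_1\|^2 .$$
So the inequality $\|y_1\|>\|y_2\|$ persists and $\|y_1\|$ grows, until a first time $t_1$ at which $\|\xi(t_1)\|=t_1^{-N-1}$. Since $\nu$ is decreasing,
$$\|\xi(t)\|\le2e^{-\nu(t_1)(t_1-t)}\,t_1^{-N-1}\qquad(t_0\le t\le t_1). \tag{5}$$
By continuous dependence on initial conditions, $t_1\to\infty$ as $\|\xi(t_0)\|\to0$.

Let $h=t_1^{1-\beta/2}$. For large $t_1$ we have $t_1-kh\ge t_1/2\ge t_0$. Consider the finite difference
$$\Delta=\sum_{l=0}^k(-1)^l\binom kl\xi(t_1-lh).$$
Since $\nu(t_1)h=t_1^{\beta/2}$, the bound (5) shows that the term $l=0$ dominates, so $\|\Delta\|\ge\frac12t_1^{-N-1}$. On the other hand, applying (4) to both trajectories gives
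$$\|\Delta\|\le h^k\sup_{[t_1/2,\,t_1]}\|\xi^{(k)}\|\le2^kt_1^{1-k\beta/2}=o(t_1^{-N-1}).$$
This contradiction proves the claim.

Let $Y$ be the image of $X$ under the time-$t_0$ flow map. The claim says that, near each of its points, $Y$ misses a nonempty open cone with vertex at that point. So no point of $Y$ is a point of outer density one, and $Y$ is null by the Lebesgue density theorem. The flow map is a diffeomorphism onto an open set, so $X$ is null. ∎

### B.4 Proof of Lemma 4.4

The second statement follows from Lemma 4.3 and continuity. Since $\gamma$ is real analytic, compactness reduces the first statement to large $t$.

Put $\theta=\delta/(M+2)$. Let $k$ be a large integer, fixed below, and let $P,\tilde U,\tilde\Lambda$ be the Taylor polynomials of degree $k$ at $t$ of $\gamma,U,\Lambda$. All asymptotics are as $t\to\infty$. Implied constants may depend on $k$, but the exponents $N'$ and $A$ below depend only on $\mathcal L$.

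**Step 1: the loss is holomorphic in a long thin tube.** Let $c\le1$ be a radius constant valid for all gates, and put $v_i=g_i(\gamma(t))$. For large $t$ we have $|v_i|\le t^N$. Hence there is $N'\ge1$ such that, for large $t$, the sum, product or gate extension defining any node is bounded by $t^{N'}$ whenever its arguments $z_l$ satisfy $|z_l-v_l|<c(1+|v_l|)$. Define
$$\Omega_i=\{(\tau,\xi)\in\mathbb C\times\mathbb C^p:\ |\tau-t|<t^{1-i\theta},\ \|\xi\|<t^{-i(N'+1)}\}.$$
We claim that, if $k\theta>N'$, the germ $G_i(\tau,\xi)=g_i(P(\tau)+\xi)$ at $(t,0)$ extends holomorphically to $\Omega_{i-1}$, is bounded there by $t^{N'}$, and satisfies
$$|G_i-v_i|<c(1+|v_i|)\quad\text{on }\Omega_i. \tag{6}$$

We use induction on $i$. For constants and coordinates, the extension and the bound hold because $\|P\|=O(\sqrt t)$ on $|\tau-t|<t$, by (3). For other nodes they follow from (6) for the earlier nodes.

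To prove (6), note that $G_i(\cdot,0)$ and $g_i\circ\gamma$ have the same derivatives at $t$ up to order $k$. On $\Omega_i$, the difference $G_i-v_i$ is the sum of three parts.

- The Taylor terms of $G_i(\cdot,0)$ of orders $1,\dots,k$ contribute $O(t^{-\theta}(1+|v_i|))$, by Lemma 4.2.
- The remaining Taylor terms contribute $O(t^{N'-k\theta})$, by Cauchy's estimate on $\Omega_{i-1}$.
- The difference $G_i(\tau,\xi)-G_i(\tau,0)$ is at most $2/t$ in modulus, by the Schwarz lemma on $\Omega_{i-1}$.

Their sum is $o(1+|v_i|)$, which proves the claim.

Write $G=G_M$. By the identity theorem, $G(\tau,\xi)=\mathcal L(P(\tau)+\xi)$ at all real points of $\Omega_M$. By Cauchy's estimate there is $A\ge N$ such that the $\xi$-derivatives of $G$ of order at most three are bounded by $t^A$ when $|\tau-t|<t^{1-M\theta}$ and $\|\xi\|\le t^{-A}$. We now fix $k$ with $k\theta>\max(N',2A+4)$.

**Step 2: the flow is almost diagonal in the tube.** Consider the holomorphic functions
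$$R_1=P'+\nabla_\xi G(\cdot,0),\qquad R_2=\nabla_\xi^2G(\cdot,0)\,\tilde U-\tilde U\tilde\Lambda .$$
They are $O(t^A)$ on $|\tau-t|<t^{1-M\theta}$. They vanish to order at least $k$ at $t$, because $\dot\gamma+\nabla\mathcal L(\gamma)=0$ and $\nabla^2\mathcal L(\gamma)U=U\Lambda$. By the Schwarz lemma, both are $O(t^{A-k\theta})=O(t^{-A-4})$ on the disc $|\tau-t|<r$, where $r=t^{1-(M+1)\theta}$. On this disc, (3) also gives
$$\tilde U=U(t)+o(1),\qquad\tilde U'=O(1/t),\qquad\tilde\lambda_i=\lambda_i(t)+o\big(|\lambda_i(t)|+1/t\big). \tag{7}$$
In particular, $\tilde U$ has a bounded inverse. Substituting $\gamma=P+\tilde Uy$ turns the flow into the holomorphic equation
$$\tilde Uy'=-P'-\tilde U'y-\nabla_\xi G(\tau,\tilde Uy),\qquad y(t)=0 .$$
Its right side equals $-\tilde U\tilde\Lambda y-R_1-R_2y-\tilde U'y+O(t^A\|y\|^2)$. For $\|y\|\le t^{-A-1}$ we therefore have
$$y'=-\tilde\Lambda y+O\big(\|y\|/t+t^{-A-4}\big). \tag{8}$$

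**Step 3: continuation in a sector.** Follow a ray $\tau=t+se^{\mathrm i\phi}$ with $|\phi|<\pi/4$ and $0\le s<r$. If $\lambda_i(t)\ge0$, then (7) gives $\operatorname{Re}(e^{\mathrm i\phi}\tilde\lambda_i)\ge-o(1/t)$, however large $\lambda_i(t)$ is. If $\lambda_i(t)<0$, then $|\lambda_i(t)|\le1/r$ because $W_0$ is regular. In both cases $\operatorname{Re}(e^{\mathrm i\phi}\tilde\lambda_i)\ge-2/r$. By (8), for almost every $s$,
$$\frac d{ds}\|y\|\le\frac3r\|y\|+O(t^{-A-4}).$$
Grönwall's inequality gives $\|y\|=O(t^{-A-3})$. So the solution stays inside the region where (8) holds, and it exists along the whole ray.

Solutions along segments depend holomorphically on the endpoint. Thus $P+\tilde Uy$ is a holomorphic extension of $\gamma$ to the sector, of norm $O(\sqrt t)$. The sector contains the disc with center $t'=t+r/2$ and radius $r/4$. Every large $t'$ arises in this way, and $r/4\ge(1+t')^{1-\delta}$ for large $t$. ∎

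### B.5 Proof of Lemma 4.5

At a collocation point $\tau$, write $B=B(V(\tau))$. Since $E+\zeta\le1$, the definition of $\Theta_j$ gives
$$h_j\|B\|\le\Theta_j,\qquad h_j\|B-\nabla^2\mathcal L(V)\|\le\Theta_j\zeta,\qquad h_j\|B-\nabla^2\mathcal L(\gamma)\|\le\Theta_j(E+\zeta)\le\tfrac12 .$$
In particular, $\langle h_jBx,x\rangle\ge-\|x\|^2$ for all $x$.

Let $D=V^+-\Gamma_j-d$, so that $D(t_j)=0$. Using $\dot\gamma=-\nabla\mathcal L(\gamma)$, equation (1) is equivalent to
$$\dot D+BD=\big[\nabla\mathcal L(\gamma)-\nabla\mathcal L(V)-B(\gamma-V)\big]+(\dot\gamma-\dot\Gamma_j)+B(\gamma-\Gamma_j-d).$$
After multiplication by $h_j$, the right side has norm at most
$$\Theta_j(E+\zeta)E+\varepsilon+\Theta_j(\varepsilon+\|d\|).$$
Rescale the window to $[0,1]$ and apply Lemma B.1. This gives existence and uniqueness, and bounds $\|D\|_j$ by $4m$ times the last expression. Since $\|V^+-\gamma\|_j\le\|D\|_j+\|d\|+\varepsilon$, we obtain (2). ∎

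### B.6 Proofs of Theorem 4.6 and Corollary 4.7

Let $W_0$ be regular and apply Lemma 4.4 with $\delta=1/(4q)$. Throughout, $K$ is sufficiently large. Since $(1+S)^{1/K}-1=O(\log K/K)$, we have, uniformly in $j$,
$$h_{j+1}\le2h_j,\qquad\frac{3h_j}{\rho(t_j)}=O(K^{-3/4}\log K)\le K^{-2/3}.$$
Hence $h_j\nabla^2\mathcal L(\gamma)\succeq-I/2$ on window $j$. On $[t_j,t_j+3h_j]$, which contains windows $j$ and $j+1$, Cauchy's estimate gives
$$\|\gamma-\Gamma_j\|+h_j\|\dot\gamma-\dot\Gamma_j\|\le C(1+S)\sum_{l>m}(1+l)K^{-2l/3}\le\varepsilon,\qquad\varepsilon:=K^{-m/2}. \tag{9}$$
By Lemma 4.1, all $\Theta_j$ are bounded by a fixed power of $K$. Write $E_j=\|V_j-\gamma\|_j$.

**The first window.** Here $h_0=O(\log K/K)$ and $\Theta_0=O(h_0)$. The constant curve has error at most $C'h_0$ for some constant $C'\geq1$. Whenever $E\le C'h_0$, Lemma 4.5 applies with $d=0$, and
$$4m\Theta_0(E+\zeta)=O(mh_0^2)\le K^{-1/2}.$$
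One correction therefore gives error at most $K^{-1/2}E+10m\varepsilon$, which is again at most $C'h_0$. After $m$ corrections, $E_0\le21m\varepsilon$.

**Later windows.** Suppose $E_{j-1}+\varepsilon\le K^{-m/4}$. The polynomial $V_{j-1}-\Gamma_{j-1}$ has norm at most $E_{j-1}+\varepsilon$ on window $j-1$. The increasing affine map taking that window to $[-1,1]$ takes window $j$ into $[1,5]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $m$ bounded by one on $[-1,1]$ is bounded by $10^m$ on $[1,5]$. Applying this to each unit linear functional and using (9),
$$E:=\|V_{j-1}-\gamma\|_j\le2\cdot10^m(E_{j-1}+\varepsilon)\le\zeta .$$
Thus Lemma 4.5 applies, with $\|d\|\le E_{j-1}$ and
$$(E+\zeta)E\le4\cdot10^{-m}(E_{j-1}+\varepsilon).$$
By (2), there is a constant $a\geq2$, independent of $j$ and $K$, such that $E_j+\varepsilon\le K^a(E_{j-1}+\varepsilon)$. Since $m\ge4aK$ for large $K$, induction gives
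$$E_j+\varepsilon\le K^{a(j+1)}\varepsilon\le K^{aK-m/2}\le K^{-m/4}\le e^{-K}\qquad(0\le j<K).$$
The cost was computed in Section 3, so Theorem 4.6 follows.

For the corollary, the germ $t\|\nabla\mathcal L(\gamma(t))\|^2$ has a limit by Lemma 4.2. This limit is zero because $\|\nabla\mathcal L(\gamma)\|^2$ is integrable. Lemma 4.3 gives $\nabla^2\mathcal L(\gamma(S))\succeq-S^{-1/2}I$, and $S$ is of order $T^{2\alpha}$. By Lemma 4.1, replacing $\gamma(S)$ with $\hat W_T$ changes the loss, gradient and Hessian by at most $K^{O(1)}e^{-K}$. This proves both rates.

If $W_0$ is stationary, then $\hat W_T=W_0$. Otherwise $\mathcal L(\gamma(S))\le\mathcal L(\gamma(1))<\mathcal L(W_0)$, which gives the loss bound for large $T$. Finally, the cost is $O(K^4\log^4K)=o(T)$. ∎

### B.7 Proofs of Lemmas 5.1 and 5.2 and Theorem 5.3

Implied constants in this subsection may depend on $L$ and $k$.

**Proof of Lemma 5.1.** Define
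$$z=(a_1,q_1,a_2,q_2)=(B_1e^{-u},\,e^{u'},\,B_2e^{-v},\,e^{v'}),\qquad\Phi(z)=(a_2q_2^j-a_1q_1^j)_{j=0}^3 .$$
At $z^*=(1,1,2,2)$ we have $\Phi(z^*)=(y_0,\dots,y_3)$. Up to scaling its columns, the Jacobian there is a confluent Vandermonde matrix with nodes $1$ and $2$, so it is invertible. Fix $r\in(0,1/10]$ and $\mu>0$ such that $\|\Phi(z)-\Phi(z^*)\|\ge2\mu$ whenever $\|z-z^*\|=r$. For a large constant $v_0$, let
$$\mathcal R=\{W:\ \|z-z^*\|\le r,\ \ \tfrac12\le u-v\le2,\ \ v\ge v_0\}.$$
Since $\sigma(-x)=e^{-x}(1+O(e^{-x}))$, the following hold on $\mathcal R$, with constants independent of $v_0$:
$$\begin{aligned}
F_j&=\Phi_j(z)+O(e^{-v})\qquad(j\le3),\\
F_4&=e^{(1-\kappa)v}\big[a_2-a_1e^{(1-\kappa)(u-v)}+O(e^{-\kappa v})\big],\\
F_5&=e^{-\kappa v/4}\big[a_2-a_1e^{-\kappa(u-v)/4}+O(e^{-v})\big].
\end{aligned}$$
For large $v_0$ this gives $\frac12\le e^{\kappa v/4}F_5\le3$. We also have $B_2=a_2e^v\geq e^v$.

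*The gradient bound.* Let $W\in\mathcal R$ have all residuals at most one in modulus. Since $\prod_{\ell\ge2}\|w_\ell\|=\|(B_1,B_2)\|=O(e^v)$, some layer $\ell\ge2$ has $\|w_\ell\|=O(e^{v/(L-1)})$. Consider the direction
$$\dot w_\ell=w_\ell,\qquad\dot v=1,\qquad\dot u=1+\eta,$$
with all other weights fixed and $\eta$ to be chosen. In this direction $\dot B_i=B_i$.

The two terms of $F_4$ are both of order $e^{(1-\kappa)v}$. Using $\sigma'=\sigma(1-\sigma)$, we get
$$\dot F_4=(1-\kappa)F_4+O(e^{(1-2\kappa)v})+\eta\,\kappa B_1\sigma(-\kappa u)\sigma(\kappa u).$$
The coefficient of $\eta$ is of order $e^{(1-\kappa)v}$, and $|F_4|\le1$. So we can choose $\eta=O(e^{-\kappa v})$ to make $\dot F_4=0$. Differentiating the other predictions in the same way gives
$$\dot F_j=O(e^{-\kappa v})\quad(j\le3),\qquad\dot F_5=-\tfrac\kappa4F_5+O(e^{-\kappa v}).$$
Therefore, for large $v_0$,
$$\dot{\mathcal L}=-\tfrac\kappa{12}F_5^2+O(e^{-\kappa v})\le-\tfrac\kappa{100}e^{-\kappa v/2}.$$
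The direction has norm $O(e^{v/(L-1)})$, and $\frac1{2L}+\frac1{L-1}\le\frac2L$ for $L\ge3$. Hence $\|\nabla\mathcal L\|\ge ce^{-2v/L}$.

*Trapping.* For large $v_0$, the loss is bounded away from zero on each of the three parts of the boundary of $\mathcal R$.

- If $\|z-z^*\|=r$, the vector of the first four residuals has norm at least $\mu$.
- If $u-v\in\{\frac12,2\}$, then $(1-\kappa)(u-v)$ is at most $1/2$ or at least $4/3$, while $0.54<\log(a_2/a_1)<0.85$. The bracket in $F_4$ is then bounded away from zero, so $|F_4|\ge1$.
- If $v=v_0$, then $F_5\ge\frac12e^{-\kappa v_0/4}$.

Fix $v_0\ge1$ large enough for all of the above. Choose $\mathcal L_*\in(0,1/6]$ such that $\mathcal L>\mathcal L_*$ on the boundary of $\mathcal R$. Let $\mathcal U$ be the set of interior points of $\mathcal R$ with $\mathcal L<\mathcal L_*/2$. A stable path from $\mathcal U$ cannot meet the boundary, and all its residuals are at most one in modulus. This gives the stated bounds.

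To see that $\mathcal U$ is nonempty, set $z=z^*$ and take $v$ large. The prediction $F_4$ has opposite signs at $u=v+\frac12$ and $u=v+2$, so it vanishes for some $u$ in between. The loss at that point tends to zero as $v\to\infty$. ∎

**Proof of Lemma 5.2.** Take $\chi$ from Lemma B.2 and parametrize the subarc by $[0,1]$. Put
$$\omega=e^{-\kappa v(0)},\qquad P=\kappa(u-v(0)),\qquad Q=\kappa(v-v(0)).$$
Then $|P|,|Q|\le1$ and $P(0)\ge\kappa/2$. By the definition of $F_4$,
$$b_2(\omega+e^P)-b_1(\omega+e^Q)=\frac{\omega F_4(1+e^{\kappa u})(1+e^{\kappa v})}{w_3\cdots w_L}.$$
Lemma 5.1 gives $|F_4|\le1$ and $1/|w_3\cdots w_L|=|b_2|/B_2\le|b_2|e^{-v}$. So the right side is $O(|b_2|e^{-(1-\kappa)v_*})$. Divide $b_1,b_2$ by $\max_{[0,1]}\|(b_1,b_2)\|$ and apply Lemma B.2 to obtain
$$|v(1)-v(0)|=O\big(e^{\kappa v_*-(1-\kappa)v_*/\chi}\big).$$
Since $\kappa\le1/(8\chi)$, this is $O(e^{-v_*/(2\chi)})$. ∎

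**Proof of Theorem 5.3.** Set $C_k=8\chi$. Suppose the path reaches a point with $v=v_*\ge v(W_0)+1$. It then contains a subpath from $v=v_*-1$ to $v=v_*$ that stays between these two values. This subpath consists of at most $T$ subarcs, so Lemma 5.2 gives $1\le CTe^{-v_*/(2\chi)}$.

Hence $e^v=O(T^{2\chi})$ everywhere on the path, with a constant that may also depend on $W_0$. By Lemma 5.1,
$$\|\nabla\mathcal L\|^2\ge c^2e^{-4v/L}\ge c'\,T^{-8\chi/L}.$$
This proves the theorem. ∎

### B.8 Common Activations, Layers and Losses

Take $c=1/10$ in the definition of a gate. For $|s|\le2$, the disc lies in a bounded part of the strip $|\operatorname{Im}z|\le0.3$. For $|s|\ge2$, it lies in the region where $|\operatorname{Re}z|\ge1.7$ and $|\operatorname{Im}z|\le|\operatorname{Re}z|/5$.

**Activations.** On these sets, tanh, sigmoid and $\operatorname{erf}(z/\sqrt2)$ are holomorphic and bounded. Softplus is a primitive of the sigmoid, so it is holomorphic there with linear growth. All four are definable, hence gates. GELU and SiLU are obtained from them by sums and products.

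**Softmax and losses.** The identity $\log(e^a+e^b)=a+\operatorname{softplus}(b-a)$ computes log-sum-exp by iteration. The $i$th softmax entry is the sigmoid of $z_i-\log\sum_{l\ne i}e^{z_l}$. This covers attention as well as binary and multi-class cross-entropy on logits. The squared loss is a polynomial.

**Normalization.** For $\epsilon>0$, the function $(\epsilon+s)^{-1/2}$ is a gate on $(-\epsilon/2,\infty)$, because $\epsilon+s$ is bounded below there by a positive multiple of $1+|s|$. Applying it to an empirical variance or mean square gives layer normalization, full-batch normalization and RMS normalization.
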